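# Linear programming formulations for action-decomposed queueing control problems with constraints between states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waserhole, Gayon and Jost gave a linear program (LP) for the convex hull of the deterministic policies of an action-decomposed continuous-time Markov decision process. They allowed the actions to be restricted separately in each state. We allow restrictions that tie different states together, such as monotone prices. Each state receives one of $L$ labels, and relations between labels are imposed along some edges of the transition graph, called links. Let $\tau$ be the least integer such that, for every state, $\tau$ states cover the links that lie on a cycle through it.

For the average reward criterion we give an exact LP that uses at most $L^{\tau+2}$ copies of a single-state formulation per state. It contains both of their polyhedral theorems and needs no unichain assumption. Conversely, for every connected graph and every set of links, some state-dependent rates and some two-label restriction force every exact LP to have size $2^{\Omega(\tau^{1/3}/\log\tau)}$. On rings the bound is $2^{\Omega(\tau/\log\tau)}$. Discounting changes the answer. The monotone policies of a birth-and-death process with $N$ states and $N$ actions have an LP of size $N^3$ for the average criterion, but can need size $2^{\Omega(N/\log N)}$ for the discounted one.

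**Keywords:** Continuous-time Markov decision process; Queueing control; Monotone policy; Linear programming; Extension complexity.

## 1 Introduction

A Continuous-Time Markov Decision Process (CTMDP) can be solved by an LP over its state-action frequencies (Manne, 1960). In queueing control, an action usually consists of one sub-action per type of event (Koole, 1998), which makes this LP exponential in the number of event types.

Waserhole, Gayon and Jost (2013), hereafter WGJ, call such models action-decomposed (D-CTMDPs). Their Theorem 1 describes the convex hull of the deterministic policies with a number of variables linear in the number of event types. Their Theorem 2 extends the description to models in which each state has its own set of allowed actions.

In both theorems the action in one state is chosen independently of the actions elsewhere. The method depends on this, since a constraint on state $s$ is made linear by multiplying it by the stationary probability of $s$. A constraint on two states has no such multiplier. The following variant of the example of WGJ will serve as an illustration.

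**Example – Monotone pricing with a shared buffer.** *Clients of $n$ classes share a buffer of size $C$ and a common exponential service rate. The state is the number of clients present. In each state the manager offers each class one of $k$ prices, which sets its arrival rate. A contract requires the price of class 1 to be nondecreasing in the state and to change at most $q$ times.*

We generalize the two theorems to restrictions of this kind and determine when the generalization can be compact. Restrictions are written with $L$ labels per state and relations along links. The relevant parameter is the *cyclic cover number* $\tau$ of Section 2.3.

- Theorem 1 gives an exact LP for the average criterion with at most $L^{\tau+2}$ copies of a single-state formulation per state. Action decomposability is therefore preserved. The theorems of WGJ are the case $L=1$. On a tree, $\tau=0$ however many links there are.
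- Theorem 2 shows that an exponential dependence on a power of $\tau$ is unavoidable on *every* connected graph with every set of links, in the worst case over rates and restrictions. On rings, the exponent of Theorem 1 is optimal up to a logarithmic factor.
- Theorem 3 shows that under discounting, $\tau$ must be replaced by the vertex cover number of all the links. This contrasts with the results of WGJ, which hold equally for both criteria.

The lower bounds use state-dependent rates. For general graphs, a gap remains between the exponents $\tau^{1/3}/\log\tau$ and $\tau$.

We now turn to related work. Restrictions within a single state are also linearized by Petrik et al. (2013). Restrictions between states are NP-hard in general, already when some states must share an action (Littman, 1994). They have been handled by penalty terms (Mattila et al., 2017) and by integer programming (Vos and Verwer, 2023). Collins (2015) exploits tree-shaped transitions, without such restrictions.

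Our LP uses the homogenization of Balas (1998) and the idea of gluing local formulations along a tree (Martin et al., 1990). The closest result is that of Kolman and Koutecký (2015), who describe the solutions of a constraint system of bounded treewidth by a compact LP; see Aboulker et al. (2019) for lower bounds. Treewidth is not the right parameter here, because frequencies depend nonlinearly on the whole policy. A ring has treewidth two and can require exponential size.

Section 2 defines the model. Section 3 gives the LP and proves it exact. Section 4 proves the lower bounds, and Section 5 treats discounting. Two auxiliary lemmas are proved in the appendix.

## 2 D-CTMDPs with constraints between states

### 2.1 Definition

The state space $S$ has $N\ge2$ elements. The action space of state $s$ is $A(s)=A_1(s)\times\dots\times A_n(s)$, where each factor has at most $k$ sub-actions. Transition rates and reward rates are sums of contributions of the sub-actions. If $\chi(a)$ is the incidence vector of the sub-actions of $a$, we can thus write

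$$\lambda_{s,t}(a)=\lambda_{s,t}\cdot\chi(a)\quad(t\ne s),\qquad h_s(a)=h_s\cdot\chi(a),$$

with vectors $\lambda_{s,t}\ge0$ and $h_s$. We set $\lambda_{s,s}=0$.

A *policy* $f$ is deterministic and stationary. An *occupation vector* of $f$ is a pair $(\pi,\varpi)$, where $\varpi$ is a stationary distribution under $f$ and $\pi_s=\varpi_s\chi(f(s))$. Its gain is $\sum_s h_s\cdot\pi_s$. A unichain policy has exactly one occupation vector. In general, the largest gain of an occupation vector of $f$ is the largest average reward of $f$ over all initial states.

Let $G$ be a connected simple graph on $S$ that contains the edge $st$ whenever $\lambda_{s,t}\neq0$. Let $H$ be a set of edges of $G$, the *links*. Edges may carry zero rates, so any two states can be linked by enlarging $G$.

**Definition 1 (Restriction).** *A restriction consists of a set of $L$ labels, a set $A(s,\ell)\subseteq A(s)$ for each state $s$ and label $\ell$, and a relation $R_{st}$ between labels for each link $st$.*

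- *A labelling $\sigma$ of $S$ is feasible if every $A(s,\sigma_s)$ is nonempty and $(\sigma_s,\sigma_t)\in R_{st}$ for every link $st$.*
- *A policy $f$ is admissible if some feasible $\sigma$ satisfies $f(s)\in A(s,\sigma_s)$ for all $s$.*

We assume that a feasible labelling exists. Our object is the polytope

$$Q=\operatorname{conv}\{\text{occupation vectors of admissible policies}\}.$$

The sets $A(s,\ell)$ may overlap, so labels can carry auxiliary information such as counters.

### 2.2 Single-state formulations

A *formulation* of a polytope $P$ is a linear system whose solution set has $P$ as an affine image. Its *size* is its number of inequalities. The least possible size is the extension complexity $\operatorname{xc}(P)$.

Suppose that each nonempty polytope $P(s,\ell)=\operatorname{conv}\chi(A(s,\ell))$ is given by a formulation of size at most $r_s$. If the sets $A(s,\ell)$ are Cartesian products, we can take $r_s=nk$. Consider the cone

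$$K(s,\ell)=\{(y,\theta):\theta\ge0,\ y\in\theta P(s,\ell)\}.$$

It is described by $r_s+1$ inequalities: multiply all right-hand sides by $\theta$ and add $\theta\ge0$. Since $P(s,\ell)$ is bounded, $\theta=0$ then forces $y=0$.

### 2.3 The cyclic cover number

**Definition 2.** *Let $H_s$ be the set of links that lie on a cycle of $G$ through $s$. The cyclic cover number $\tau=\tau(G,H)$ is the maximum over $s$ of the minimum size of a vertex cover of $H_s$.*

A *block* of $G$ is a bridge or a maximal 2-connected subgraph. We use three standard facts.

- **(B1)** Each edge and each cycle lies in exactly one block, and two blocks share at most one state.
- **(B2)** In a 2-connected block, any state and any edge lie on a common cycle.
- **(B3)** When the edges of a block are deleted from $G$, its states fall in distinct components.

Thus $H_s$ consists of the links of the 2-connected blocks that contain $s$.

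## 3 A decomposed LP for constraints between states

### 3.1 LP formulation

Fix a root state, and let $c(B)$ be the state of block $B$ nearest to it. A state $s$ equals $c(B)$ for all blocks $B\ni s$ except at most one. Let $W_B$ be a minimum vertex cover of the links of $B-c(B)$, and put

$$U_B=W_B\cup\{c(B)\},\qquad U_s=\{s\}\cup\bigcup_{B\ni s}U_B .$$

The set $U_B$ covers every link of $B$. For $U\subseteq S$, let $\Sigma(U)$ be the set of restrictions to $U$ of feasible labellings.

The LP has a vector of variables $(y_{s,\rho},\theta_{s,\rho})$ for each $s\in S$ and $\rho\in\Sigma(U_s)$. For $s\in B$ and $\gamma\in\Sigma(U_B)$, we abbreviate

$$y_s^{B,\gamma}=\sum_{\rho\,:\ \rho|U_B=\gamma}y_{s,\rho}.$$

**Block LP (1)**

$$\max\ \sum_{s,\rho}h_s\cdot y_{s,\rho}\tag{1a}$$

$$\text{s.t.}\quad\sum_{t\in B}\lambda_{s,t}\cdot y_s^{B,\gamma}=\sum_{t\in B}\lambda_{t,s}\cdot y_t^{B,\gamma},\qquad\forall B,\ \forall\gamma\in\Sigma(U_B),\ \forall s\in B,\tag{1b}$$

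$$\sum_{s,\rho}\theta_{s,\rho}=1,\tag{1c}$$

$$(y_{s,\rho},\theta_{s,\rho})\in K(s,\rho_s),\qquad\forall s\in S,\ \forall\rho\in\Sigma(U_s).\tag{1d}$$

A solution is mapped to frequencies by

$$(\pi_s,\varpi_s)=\sum_{\rho}(y_{s,\rho},\theta_{s,\rho}).\tag{2}$$

Equations (1b) impose balance separately in each block and for each labelling of its cover.

### 3.2 Polyhedral results

The first lemma bounds the size of the LP. The next two are used to prove its exactness.

**Lemma 1.** *For every block $B$ and state $s$, $|U_B|\le\tau+1$ and $|U_s|\le\tau+2$.*

*Proof:* The graphs $B-c(B)$ with $B\ni s$ are vertex-disjoint, by (B1) and because at most one of them contains $s$. Their links belong to $H_s$. Hence $\sum_{B\ni s}|W_B|\le\tau$. Apart from these sets, $U_s$ contains only $s$ and at most one state $c(B)\ne s$. □

**Lemma 2.** *A nonnegative flow on the arcs of $G$ is conserved at every state if and only if its restriction to each block is conserved at every state.*

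*Proof:* A conserved flow is a nonnegative combination of directed cycles, possibly of length two, and each of these lies in one block. For the converse, sum over the blocks. □

**Lemma 3.** *Let $t$ be a state of a block $B$, and let $T$ be the component of $t$ after the edges of $B$ are deleted. Let $\sigma,\sigma'$ be feasible labellings that agree on $U_B$. Let $\sigma''$ equal $\sigma'$ on $T$ and $\sigma$ elsewhere. Then $\sigma''$ is feasible, it agrees with $\sigma'$ on $U_t$, and it agrees with $\sigma$ on $U_u$ for every $u\notin T$.*

*Proof:* For feasibility, only links with exactly one end in $T$ need checking. By (B3), such a link is an edge $tu$ of $B$, so $t$ or $u$ belongs to $U_B$. In the first case its labels under $\sigma''$ are $(\sigma_t,\sigma_u)$, and in the second they are $(\sigma'_t,\sigma'_u)$. Both pairs are allowed.

Next, $\sigma''$ equals $\sigma'$ on $T\cup U_B$ and equals $\sigma$ on $(S\setminus T)\cup U_B$. Every block other than $B$ is contained in $T$ or disjoint from it. Therefore $U_t\subseteq T\cup U_B$, and $U_u\subseteq(S\setminus T)\cup U_B$ for $u\notin T$. □

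**Theorem 1.** *For every D-CTMDP on $G$ and every restriction with $L$ labels, the image of (1b)–(1d) under (2) is exactly $Q$. The LP has at most $2NL^{\tau+1}$ balance equations, and its size is at most*

$$L^{\tau+2}\sum_{s\in S}(r_s+1).$$

*Proof:* The counts follow from Lemma 1 and $\sum_B|B|\le2N$.

*The image contains $Q$.* Let $f$ be admissible with labelling $\sigma$, and let $(\pi,\varpi)$ be an occupation vector of $f$. Set $(y_{s,\rho},\theta_{s,\rho})=(\pi_s,\varpi_s)$ for $\rho=\sigma|U_s$, and set all other variables to zero. Constraints (1c) and (1d) hold. For $\gamma=\sigma|U_B$, Equation (1b) is Lemma 2 applied to the flow $\lambda_{s,t}\cdot\pi_s$. For any other $\gamma$, both sides vanish. The image is convex, so it contains $Q$.

*The image is contained in $Q$.* Every solution can be written as

$$(y_{s,\rho},\theta_{s,\rho})=\sum_{a\in A(s,\rho_s)}z_{s,\rho,a}\,(\chi(a),1),\qquad z\ge0 .$$

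Let $Z$ be the polytope of the vectors $z\ge0$ for which these sums satisfy (1b) and (1c). It suffices to prove that each vertex $z$ of $Z$ is mapped to an occupation vector of an admissible policy.

Consider triples $(D,\sigma,f)$ in which $D$ is a nonempty connected set of states, $\sigma$ is a feasible labelling, and $f$ selects actions on $D$ with

$$z_{s,\sigma|U_s,f(s)}>0\qquad\text{for all }s\in D.\tag{3}$$

By (1c), such a triple exists with $|D|=1$. Take one with $|D|$ maximum. We claim that no transition leaves $D$ under $f$.

Suppose that $\lambda_{s,t}(f(s))>0$ with $s\in D$ and $t\notin D$. Let $B$ be the block of the edge $st$, and let $\gamma=\sigma|U_B$. In Equation (1b) for $(B,\gamma,t)$ all terms are nonnegative, and the inflow is positive by (3). The outflow is then positive too. Hence $z_{t,\rho,a}>0$ for some $a$ and some $\rho$ with $\rho|U_B=\gamma$.

Extend $\rho$ to a feasible labelling $\sigma'$, and take $T$ and $\sigma''$ from Lemma 3. Every edge leaving $T$ is incident with $t$. The set $D$ is connected, avoids $t$ and contains $s\notin T$, so $D\cap T=\emptyset$. By Lemma 3, the set $D\cup\{t\}$ satisfies (3) with the labelling $\sigma''$ and with $f(t)=a$. This contradicts maximality and proves the claim.

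Outside $D$, choose any $f(s)\in A(s,\sigma_s)$. The resulting policy is admissible, and by the claim it has a stationary distribution $\varpi$ supported in $D$. Put $z'_{s,\sigma|U_s,f(s)}=\varpi_s$, and let the other entries of $z'$ be zero. By the first part of the proof, $z'\in Z$. By (3), its support is contained in that of $z$. Hence $z\pm\delta(z-z')\in Z$ for small $\delta>0$. Since $z$ is a vertex, $z=z'$. □

### 3.3 Benefits of the block LP

Take $L=1$ and $H=\emptyset$. By Lemma 2, Equations (1b) are equivalent to the usual balance equations. With $A(s,1)=A(s)$ we recover Theorem 1 of WGJ, and with arbitrary sets $A(s,1)$ we recover their Theorem 2.

The LP can be built without listing all labellings. Place the sets $U_s$ and $U_B$ on the tree that joins each block to its states. They form a tree decomposition of $(S,H)$ of width at most $\tau+1$. Standard dynamic programming therefore computes the sets $\Sigma(U_s)$ in time polynomial in $N$ and $L^{\tau+2}$.

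**Example – Monotone pricing with a shared buffer (LP approach).** *The graph is a path and every edge is a link, so $\tau=0$. A label records the price of class 1 and the number of its changes so far, so $L=k(q+1)$. Each $A(s,\ell)$ is a Cartesian product. Theorem 1 gives an exact LP of size at most*

$$k^2(q+1)^2(C+1)(nk+1).$$

*This is linear in both the buffer size and the number of classes. Applying the results of WGJ would take one LP for each price profile of class 1, and there are at least $\binom Cq$ profiles when $q<k$.*

## 4 Complexity of constraints between states

### 4.1 Tools

For $m\ge3$, let $\varphi(m)$ be the largest extension complexity of the stable set polytope of a graph $\Gamma$ that has no isolated vertex and at most $m$ vertices and edges in total.

Göös et al. (2018, Theorem 1 and the remark following it) construct bounded-degree graphs on $\nu$ vertices whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. Deleting an isolated vertex lowers the extension complexity by at most two. Hence

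$$\varphi(m)\ge2^{\Omega(m/\log m)}.\tag{4}$$

A recent preprint (arXiv:2612.35578) reports a linear exponent for bounded-degree graphs. This would remove the logarithms from our lower bounds, but we use only (4).

The stable set polytope will appear as a limit when the influence of the actions on the rates tends to zero. The next lemma, proved in the appendix, transfers lower bounds through such limits.

**Lemma 4.** *Let $X$ be a finite set and $\emptyset\ne Y\subseteq X$. For small $\varepsilon>0$, let $Q_\varepsilon=\operatorname{conv}\{\omega_\varepsilon(x):x\in X\}$. Suppose that an affine map $\Phi$ and affine functions $g_\varepsilon$ satisfy the following as $\varepsilon\to0$:*

- *$\Phi(\omega_\varepsilon(x))$ tends to a point $\xi(x)$ for every $x\in X$;*
- *$g_\varepsilon(\omega_\varepsilon(x))$ tends to $0$ for $x\in Y$, and to a limit in $(0,+\infty]$ for $x\notin Y$.*

*Then $\operatorname{xc}(Q_\varepsilon)\ge\operatorname{xc}(\operatorname{conv}\xi(Y))-1$ for all sufficiently small $\varepsilon$.*

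In both constructions below, $X$ is the set of admissible policies. Every policy is irreducible, and $\omega_\varepsilon$ gives its occupation vector. States that are not mentioned have one action, links that are not mentioned impose nothing, and rates that are not mentioned are zero.

At the end of each construction we add a positive constant to the rates in both directions of every edge of $G$. We take it small enough to move each stationary distribution by at most $\varepsilon^2$. This is possible by continuity, and it changes none of the limits. The constants in $O(\cdot)$ may depend on everything except $\varepsilon$.

### 4.2 Links on a cycle or in a bond

A *bond* is the set of edges between the parts of a partition of $S$ into two connected sets. Links are *disjoint* if they share no state.

**Proposition 1.** *Suppose that $m$ disjoint links lie on a cycle or in a bond of $G$. Let $b$ be a positive integer with $mb\ge3$. Then some D-CTMDP on $G$, with at most $2^b$ actions per state and a restriction with $2^b$ labels, has $\operatorname{xc}(Q)\ge\varphi(mb)-1$.*

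*Proof:* Let $\Gamma$ attain $\varphi(mb)$, and number its edges $u_jv_j$. We use the base-four encoding of Pokutta and Van Vyve (2013). With binary variables $z_u$ for the vertices and $\eta_j$ for the edges, consider

$$\sum_j4^j(z_{u_j}+z_{v_j}+\eta_j)=d,\qquad d=\sum_j4^j.\tag{5}$$

Each digit is at most 3, so (5) holds exactly when every digit equals 1. The $z$-parts of its solutions are therefore the incidence vectors of the stable sets of $\Gamma$.

Split the variables into $m$ groups of at most $b$, possibly empty. Let $X_i$ be the set of assignments of group $i$. Then (5) takes the form

$$w(x):=\sum_{i=1}^m w_i(x_i)=d,\qquad x_i\in X_i.$$

Let the links be $s_it_i$. Both $s_i$ and $t_i$ have the single sub-action set $X_i$, and their labels are their actions. Denote these actions by $x_i$ and $x_i'$. The link requires $w_i(x_i)\le w_i(x'_i)$. We choose rates such that, for a constant $\kappa$ and every policy,

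$$N\varpi_s=1+O(\varepsilon)\quad(s\in S),\qquad N(\varpi_{t_i}-\varpi_{s_i})=\varepsilon\big(w(x)+\kappa\,w_i(x_i)\big)+O(\varepsilon^2).\tag{6}$$

*Cycle.* Let $p$ be its length. Orient it, and name the ends of the links so that each is traversed from $s_i$ to $t_i$. Extend the cycle to a connected spanning subgraph with no other cycle. Give its edges rate 1 in both directions, except that

$$\lambda_{s_i,t_i}=1-\varepsilon p\,w_i(x_i).$$

At $\varepsilon=0$ the stationary distribution is uniform. It depends smoothly on $\varepsilon$, which gives the first part of (6).

Bridges of the subgraph carry no net flow. Thus the net flow $J=\varpi_s\lambda_{s,t}-\varpi_t$ is the same on all arcs $(s,t)$ of the cycle. Summing over these arcs gives $pJ=-\varepsilon p\sum_iw_i(x_i)\varpi_{s_i}$, so $NJ=-\varepsilon w(x)+O(\varepsilon^2)$. Finally,

$$\varpi_{t_i}-\varpi_{s_i}=-J-\varepsilon p\,w_i(x_i)\varpi_{s_i},$$

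which gives (6) with $\kappa=-p$.

*Bond.* Let the parts be $S_1\ni s_i$ and $S_2\ni t_i$. Give rate $M$ to both directions of the edges of a spanning tree of each part. Set

$$\lambda_{t_i,s_i}=1,\qquad\lambda_{s_i,t_i}=1+\varepsilon m\,w_i(x_i).$$

Fix $\varepsilon$, divide the balance equations by $M$, and let $M\to\infty$. Every limit point of $\varpi$ takes a constant value $c_1$ on $S_1$ and a constant value $c_2$ on $S_2$. Balance across the bond holds for every $M$, and in the limit it reads $c_2=c_1(1+\varepsilon w(x))$. Together with normalization, this determines the limit. Choose $M$ so that $\varpi$ is within $\varepsilon^2$ of its limit for each of the finitely many policies. Then (6) holds with $\kappa=0$.

*Passing to the limit.* Define linear functions of the occupation vector by

$$F_i=N\sum_aw_i(a)\pi_{s_i}(a),\qquad F_i'=N\sum_aw_i(a)\pi_{t_i}(a),\qquad F_i''=N\sum_aw_i(a)^2\pi_{s_i}(a),$$

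and put

$$g_\varepsilon=\frac1\varepsilon\sum_i(F_i'-F_i)-\kappa\sum_iF_i''-2d\sum_iF_i+d^2.$$

Fix an admissible policy. By (6), $F_i\to w_i(x_i)$ and $F''_i\to w_i(x_i)^2$. The ratio $(F_i'-F_i)/\varepsilon$ tends to $+\infty$ if $w_i(x_i)<w_i(x_i')$. If the two weights are equal, it tends to $w_i(x_i)\big(w(x)+\kappa w_i(x_i)\big)$.

Hence $g_\varepsilon\to+\infty$ if some link inequality is strict, and $g_\varepsilon\to(w(x)-d)^2$ otherwise. Let $Y$ be the set of policies with limit zero. Since $N\pi_{s_i}\to\chi(x_i)$, a linear map $\Phi$ recovers $z$ in the limit. Then $\xi(Y)$ consists of the incidence vectors of the stable sets of $\Gamma$, and Lemma 4 applies. □

Consider a ring in which every edge is a link. Here $\tau=\lceil N/2\rceil$, and we can take $m=\lfloor N/2\rfloor$. With $L=2^b$ labels, Proposition 1 gives the lower bound $L^{\Omega(\tau/\log(\tau b))}$. For the same models, Theorem 1 gives the upper bound $NL^{\tau+2}$.

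### 4.3 Links in many blocks

A state with many sub-actions can also couple links that lie in different blocks.

**Proposition 2.** *Suppose that a state $o$ belongs to $m\ge3$ blocks, each containing a link not incident with $o$. Then some D-CTMDP on $G$, with at most $m$ binary sub-action sets per state and a restriction with two labels, has $\operatorname{xc}(Q)\ge\varphi(m)-1$.*

*Proof:* Let $\Gamma$ attain $\varphi(m)$. State $o$ has an unrestricted binary sub-action $z_u$ for each vertex $u$ of $\Gamma$. Assign to each edge $u_jv_j$ of $\Gamma$ its own block, with link $s_jt_j$. The states $s_j$ and $t_j$ have binary actions $x_j$ and $x'_j$, which are also their labels. The link requires $x_j\le x'_j$.

By (B2), the link lies on a cycle through $o$. Removing the link from this cycle leaves a path from $o$ to $s_j$ and a path from $o$ to $t_j$. By (B1), all these paths together form a tree. Extend it to a spanning tree, and give its edges rate 1 in both directions. The only exception is the first arc from $o$ towards each $t_j$, whose rate is

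$$\left(\tfrac12+\varepsilon z_{u_j}\right)+\left(\tfrac12-\varepsilon z_{v_j}\right).$$

This rate is additive in the sub-actions. Detailed balance on the tree gives $N\varpi_s=1+O(\varepsilon)$ for all $s$, and

$$\varpi_{s_j}=\varpi_o,\qquad\varpi_{t_j}=\varpi_o\big(1+\varepsilon(z_{u_j}-z_{v_j})\big).$$

Let $\pi_o^v(1)$ be the frequency of the sub-action $z_v=1$, and put

$$g_\varepsilon=N\sum_j\left(\frac{\pi_{t_j}(1)-\pi_{s_j}(1)}{\varepsilon}+\pi_o^{v_j}(1)\right).$$

For an admissible policy with $x\ne x'$, this tends to $+\infty$. For $x=x'$, it tends to

$$\sum_j\big(x_jz_{u_j}+(1-x_j)z_{v_j}\big)\ge0.$$

Given $z$, this sum vanishes for some $x$ exactly when $z$ is the incidence vector of a stable set. Apply Lemma 4 with $\Phi=(N\pi_o^v(1))_v$. □

### 4.4 A lower bound for every graph

The following lemma is a version, for a prescribed set of edges, of the relation between long cycles and large bonds found by Wu (1997). A proof is in the appendix.

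**Lemma 5.** *Let $m\ge2$. Among any $m^2$ edges of a 2-connected block of $G$, some $m$ lie on a cycle or in a bond of $G$.*

**Theorem 2.** *There are absolute constants $c>0$ and $\tau_0$ with the following property. For every connected graph $G$ and every set of links $H$ with $\tau\ge\tau_0$, some D-CTMDP on $G$ and some restriction with two labels satisfy*

$$\operatorname{xc}(Q)\ge2^{c\,\tau^{1/3}/\log\tau}.$$

*In this model all rates along edges are positive, each state has at most $\tau$ sub-action sets of size at most two, and every nonempty $A(s,\ell)$ is a Cartesian product. If $G$ is 2-connected, $\tau^{1/3}$ can be replaced by $\tau^{1/2}$.*

*Proof:* Let $o$ attain the maximum in Definition 2. A maximal matching of $H_o$ has at least $\tau/2$ links. Discarding the one incident with $o$, if any, leaves $\mu\ge\tau/2-1$ disjoint links. All of them lie in 2-connected blocks containing $o$.

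Let $m=\lfloor\mu^{1/3}\rfloor$. If at least $m$ blocks contain one of these links, apply Proposition 2. Otherwise one block contains at least $m^2$ of them, and we apply Lemma 5 and Proposition 1 with $b=1$. If $G$ is 2-connected, the second argument works with $m=\lfloor\mu^{1/2}\rfloor$. In every case, (4) gives the bound. □

Theorems 1 and 2 together give a characterization.

**Corollary 1.** *Fix a family of pairs $(G,H)$ with $G$ connected. The models on this family with $L$ and $r_s$ polynomial in $N$ all have formulations of size $2^{(\log N)^{O(1)}}$ if and only if $\tau\le(\log N)^{O(1)}$ on the family.*

## 5 Discounted reward criterion

Let $\beta>0$ be the discount rate and $\alpha$ a positive initial distribution. The discounted occupation vector of a policy $f$ is defined by $\pi_s=\varpi_s\chi(f(s))$ and

$$\beta\varpi_s+\sum_t\lambda_{s,t}(f(s))\varpi_s=\alpha_s+\sum_t\lambda_{t,s}(f(t))\varpi_t,\qquad\forall s\in S.\tag{7}$$

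Let $Q^\beta$ be the convex hull of these vectors over the admissible policies. Let $\tau^+$ be the minimum size of a vertex cover of all of $H$.

Enumerating the labels of such a cover already gives a formulation exponential in $\tau^+$. The next theorem shows that no connected graph, not even a path, avoids an exponential dependence on $\sqrt{\tau^+}/\log\tau^+$.

**Theorem 3.** *Every discounted model satisfies $\operatorname{xc}(Q^\beta)\le L^{\tau^++2}\big(1+\sum_s(r_s+1)\big)$. Conversely, for every connected $G$, every $H$ with $\tau^+$ large enough and every $\beta>0$, there are rates, a positive $\alpha$ and a two-label restriction, with at most two actions per state, such that*

$$\operatorname{xc}(Q^\beta)\ge2^{\Omega(\sqrt{\tau^+}/\log\tau^+)}.$$

*Proof:* Form $G^+$ by adding a state $o$ adjacent to all others. Then $G^+$ is 2-connected, so $\tau(G^+,H)=\tau^+$ by (B2). Give $o$ a single action, and set $\lambda_{s,o}=\beta$ and $\lambda_{o,s}=\alpha_s$.

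In this augmented model every policy is irreducible, and balance at $o$ gives $\varpi_o=\beta/(1+\beta)$. Dividing the other balance equations by this constant gives (7). Thus $Q^\beta$ is affinely isomorphic to the polytope $Q$ of the augmented model, and Theorem 1 gives the upper bound.

For the lower bound, let $m=\lfloor\sqrt{\tau^+/2}\rfloor$. By Lemma 5, some $m$ disjoint links lie on a cycle or in a bond of $G^+$. Take the model of Proposition 1 on $G^+$ with $b=1$. Only rates along links depend on the actions, so the rates into and out of $o$ are positive constants.

Multiply all rates out of each $s\ne o$ by $\beta/\lambda_{s,o}$. Scale the rates out of $o$ so that they sum to 1, and call them $\alpha_s$. The result is the augmentation of a discounted model on $G$.

Up to normalization, this scaling multiplies each $(\pi_s,\varpi_s)$ by a positive factor independent of the policy. The cones generated by the old and new polytopes are therefore linearly isomorphic. Passing to the cone costs at most one inequality, and each polytope is the section of its cone by $\sum_s\varpi_s=1$. Hence

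$$\operatorname{xc}(Q^\beta)\ge\varphi(m)-2,\tag{8}$$

and (4) concludes the proof. □

**Corollary 2.** *Consider birth-and-death models with states $1,\dots,N$, where $N$ is even. Each state has the actions $1,\dots,N$, and policies must be nondecreasing. For all rates, $\operatorname{xc}(Q)\le N^3$. For every $\beta>0$, some state-dependent rates and some positive $\alpha$ give $\operatorname{xc}(Q^\beta)\ge2^{\Omega(N/\log N)}$.*

*Proof:* For the upper bound, use the actions as labels. Theorem 1 applies with $L=N$, $\tau=0$ and $r_s=0$.

For the lower bound, the cycle $o,1,\dots,N,o$ of $G^+$ contains the $m=N/2$ disjoint links with $s_i=2i-1$ and $t_i=2i$. The proof of Theorem 3, applied to these links, gives a model satisfying (8). All coefficients in (5) are positive, so the link relations are $x_i\le x'_i$.

At $s_i$ and $t_i$, rename the actions $0,1$ as $2i-1,2i$, and rename a sole action as $2i-1$. The admissible policies are now exactly the nondecreasing ones. Complete each action set to $\{1,\dots,N\}$ with arbitrary birth and death rates. Since every $\varpi_s$ is positive, the former polytope is the face of the new one on which the added actions have zero frequency. Passing to a face cannot increase extension complexity. □

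## A Proofs of the auxiliary lemmas

We use two facts about nonnegative rank (Yannakakis, 1991; see Göös et al., 2018, Fact 2).

- The extension complexity of a polytope of positive dimension equals the nonnegative rank of its facet-vertex slack matrix.
- If affine functions are nonnegative on a polytope $P$, the matrix of their values at points of $P$ has nonnegative rank at most $\operatorname{xc}(P)+1$.

The closedness argument below is standard; see Bocci et al. (2011).

*Proof of Lemma 4:* Let $P=\operatorname{conv}\xi(Y)$, which we may assume has positive dimension. Let the affine inequalities $\psi_j\ge0$ define its facets. Suppose that $\operatorname{xc}(Q_\varepsilon)\le r$ along a sequence $\varepsilon\to0$. It suffices to prove that $\operatorname{xc}(P)\le r+1$.

Choose $M>0$ so that $\psi_j\circ\Phi+Mg_\varepsilon$ has a positive, possibly infinite, limit at $\omega_\varepsilon(x)$ for all $j$ and all $x\notin Y$. For $x\in Y$, the limit is $\psi_j(\xi(x))\ge0$. Since $X$ is finite, there are numbers $\delta_\varepsilon\to0$ such that all the functions

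$$\psi_j\circ\Phi+Mg_\varepsilon+\delta_\varepsilon$$

are nonnegative on $Q_\varepsilon$. Their matrix of values at the points $\omega_\varepsilon(x)$, $x\in Y$, is thus a sum of $r+1$ nonnegative matrices of rank at most one.

This matrix converges to $(\psi_j(\xi(x)))_{j,\,x\in Y}$. Each summand is bounded entrywise by the sum, so the summands converge along a subsequence. The limit therefore has nonnegative rank at most $r+1$. It contains the slack matrix of $P$. □

*Proof of Lemma 5:* Fix an edge $uv$ of the block. By the $st$-numbering theorem of Lempel et al. (1967), its states can be ordered with $u$ first and $v$ last so that every other state has both an earlier and a later neighbour. Orient the edges forwards.

Write $e<e'$ if a directed path, possibly of length zero, leads from the head of $e$ to the tail of $e'$. This is a strict partial order. Among $m^2$ edges there is therefore a chain or an antichain of size $m$.

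A chain lies on a directed path from $u$ to $v$. Since $m\ge2$, this path is not the edge $uv$, and adding $uv$ closes it into a cycle.

For an antichain, let $B_1$ be the set of states of the block from which the tail of one of its edges can be reached. Let $B_2$ consist of the other states of the block. All tails of the antichain are in $B_1$ and all heads are in $B_2$. The set $B_1$ is closed under predecessors, so it is connected through $u$. The set $B_2$ is closed under successors, so it is connected through $v$. Since $G$ is connected, the two sets extend to a partition of $S$ into two connected sets. The corresponding bond contains the antichain. □
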